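# The Minimizer of the Tikhonov Functional for Convex Losses of Arbitrary Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

The quantitative representer theorem writes the minimizer of the regularized expected risk as an integral of the kernel against a subgradient of the loss. We find necessary and sufficient conditions for this formula. Kernels are continuous on a compact set, the loss $V$ is finite, nonnegative and convex, and some hypothesis is assumed to have finite risk.

For a fixed distribution with atomless input marginal, the formula holds for all kernels exactly when every constant predictor has finite risk. For a fixed loss, on an input set containing a segment, it holds for all distributions, kernels and regularization parameters exactly when $\log(1+V(y,\cdot))$ is locally Lipschitz uniformly in $y$. Both statements exclude the degenerate case in which the zero predictor is always optimal. Under the assumptions of the second, we also characterize the losses for which, with universal kernels, the formula can always be repaired by adding a measure. A variational form of the formula holds with no further condition.

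## 1. Definitions

Let $X\subset\mathbb R^d$ be compact, $Y$ a measurable space, and $\rho$ a probability measure on $X\times Y$ with marginal $\nu$ on $X$. A *kernel* is a continuous, symmetric, positive semidefinite function $K$ on $X\times X$. Its reproducing kernel Hilbert space is $\mathcal H$, and $K_x=K(\cdot,x)$ (Aronszajn, 1950). For a finite signed Borel measure $m$ on $X$ we put $Km=\int K_x\,dm(x)\in\mathcal H$. The kernel is *universal* if $\mathcal H$ is dense in $C(X)$, and *smooth* if it is the restriction of a $C^1$ function on $\mathbb R^d\times\mathbb R^d$.

A *loss* is a function $V:Y\times\mathbb R\to[0,\infty)$ that is measurable in $y$ and convex in its second argument $w$. Its subdifferential in $w$ is $\partial V=[V'_-,V'_+]$. We abbreviate the function $(x,y)\mapsto V(y,f(x))$ to $V(f)$, and set $I[f]=\int V(f)\,d\rho\in[0,\infty]$. For $\lambda>0$ consider

$$\min_{f\in\mathcal H}\ \{I[f]+\lambda\|f\|_{\mathcal H}^2\}.\tag{1}$$

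The problem $(K,\rho,\lambda)$ is *feasible* if $D=\{f\in\mathcal H:I[f]<\infty\}$ is nonempty. It then has a unique solution $f_\lambda$.

A *coefficient at $f$* is a measurable function $\alpha$ with $\alpha(x,y)\in\partial V(y,f(x))$ almost everywhere. We say that (F) holds if, for some coefficient $\alpha$ at $f_\lambda$,

$$f_\lambda(s)=-\frac1{2\lambda}\int K(s,x)\,\alpha(x,y)\,d\rho(x,y)\qquad(s\in X),\tag{F}$$

with absolutely convergent integrals. De Vito et al. (2003) proved (F) for compact $Y\subset\mathbb R$ and for margin or distance losses with $V(y,w)\le aw^2+b$.

To describe what happens for general losses, let $f$ be continuous with $I[f]<\infty$. Its *contact sets* are

$$\Gamma_\pm(f)=\Big\{x\in X:\int_{U\times Y}V(f\pm\delta)\,d\rho=\infty\text{ for all }\delta>0\text{ and all neighbourhoods }U\text{ of }x\Big\}.$$

We say that (M) holds if there are a coefficient $\alpha\in L^1(\rho)$ at $f_\lambda$ and finite nonnegative measures $\mu_\pm$ on $\Gamma_\pm(f_\lambda)$ such that

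$$f_\lambda=-\frac1{2\lambda}\Big(\int K_x\,\alpha\,d\rho+K\mu_+-K\mu_-\Big).\tag{M}$$

Finally, define

$$\sigma_+(w)=\sup_{y\in Y}\frac{V'_+(y,w)}{1+V(y,w)},\qquad \sigma_-(w)=\sup_{y\in Y}\frac{-V'_-(y,w)}{1+V(y,w)}.\tag{2}$$

Let $W_\pm$ be the set of $t\in\mathbb R$ such that $\sigma_\pm$ has no finite upper bound on any neighbourhood of $t$. We call the points of $W_+\cup W_-$ *walls* and those of $W_+\cap W_-$ *double walls*. They depend on the loss alone.

**Theorem 1** *Let $V$ be a loss.*

**A. (Every feasible problem.)** *A function $f\in D$ equals $f_\lambda$ if and only if there is a coefficient $\alpha$ at $f$ such that, for every $g\in D$,*

$$\alpha\,(g-f)\in L^1(\rho)\quad\text{and}\quad\int\alpha\,(g-f)\,d\rho+2\lambda\langle f,g-f\rangle_{\mathcal H}\ge0.\tag{3}$$

**B. (A fixed distribution.)** *Fix $\rho$ and $\lambda$. Suppose that $\nu$ has no atoms and that $I[g]<I[0]$ for some $g\in C(X)$. Then (F) holds for every kernel that makes the problem feasible if and only if*

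$$\int V(y,w)\,d\rho<\infty\quad\text{for every }w\in\mathbb R.$$

**C. (A fixed loss.)** *Suppose that $X$ contains a segment and that $0$ is not a common minimizer of the functions $V(y,\cdot)$.*

1. *(F) holds for all feasible problems if and only if $V$ has no wall.*
2. *(M) holds for all feasible problems with a universal kernel if and only if $V$ has no double wall. If $V$ has a double wall, the solution of some such problem is not of the form $Km$ for any finite signed measure $m$.*

*If $\sigma_+$ and $\sigma_-$ are everywhere positive, both statements remain true when $K$ is fixed to be any one smooth universal kernel and only $\rho$ and $\lambda$ vary.*

**D. (The extreme case.)** *If every real number is a double wall, then for every kernel each $f\in\mathcal H$ solves (1) for some feasible choice of $\rho$ and $\lambda$.*

*The "if" parts of B and C hold without the suppositions that open those parts, and give $\alpha\in L^1(\rho)$.*

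Section 2 compares the theorem with earlier work and Section 3 illustrates its conditions. Section 4 collects standard facts. Section 5 explains the idea of the proof, which occupies Section 6. Section 7 comments on the scope of the result.

## 2. Previous work

Formula (F) goes back to Steinwart (2003) and De Vito et al. (2003). De Vito et al. (2004) allowed growth of any order $p$, unbounded labels and offset terms. Steinwart and Christmann (2008, Theorem 5.8) proved it for bounded measurable kernels and convex integrable Nemitski losses of order $p$. Combettes, Salzo and Villa (2018) and Salzo and Suykens (2016) treated Banach spaces and general convex penalties.

All these results give sufficient conditions. They assume an integrable majorant of the loss, which makes the risk finite on the whole hypothesis space. The necessary and sufficient conditions of Argyriou, Micchelli and Pontil (2009) and of Dinuzzo and Schölkopf (2012) concern the penalty in the finite sample problem.

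In convex analysis, Rockafellar (1971) showed under interiority assumptions that subgradients of integral functionals on continuous functions are measures, possibly with a singular part. Singular parts also occur in entropy minimization (Léonard, 2003). Correa, Hantoute and Pérez-Aros (2018a), extending a formula of Ioffe and Levin, write the subdifferential of an integral as an integral of subgradients plus a normal cone when there is a point of continuity. Without such a point, their formula (2018b, Theorem 3) is an intersection over finite dimensional subspaces, with an integrand modified for each subspace.

The sufficiency in B is known from this theory, and Lemma 7 below is a version of Rockafellar's decomposition. We include direct proofs of both. To our knowledge the following are new: the necessity in B, the characterizations in C and D, and the existence in A of a single exact coefficient without a qualification condition. Part B shows that, for each individual distribution meeting its assumptions, the known integrability condition cannot be weakened at all. The proof of A adapts the minimax argument of Fan (1953) to functions that may equal $-\infty$.

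## 3. Hypotheses

By (2), $V$ has no wall exactly when $\log(1+V(y,\cdot))$ is Lipschitz on bounded intervals, uniformly in $y$. Every coefficient at $f_\lambda$ then satisfies $|\alpha|\le C(1+V(f_\lambda))$.

A loss that is bounded on $Y\times[-r,r]$ for each $r$ has no wall. Hence Theorem 1 contains the theorem of De Vito et al. (2003). The Poisson loss $e^w-yw+y\log y-y$, with $y\in\{0,1,2,\dots\}$, has no wall either. The exponential loss $e^{-yw}$ has none when $Y$ is bounded, but has a double wall at $0$ when $Y=\mathbb R$.

**Example 2** Let $Y=\mathbb R$ and $V(y,w)=\psi(w-y)$, with $\psi$ nonconstant, and let $X$ contain a segment. The functions $\sigma_\pm$ are constant, so there are exactly three cases.

- Both are finite, as for $\psi(r)=|r|^p$ with $p\ge1$, or $\psi(r)=e^r-r-1$. Then (F) holds for every feasible problem.
- Exactly one is finite, as for $\psi(r)=\exp(\max(r,0)^2)$. Then (F) can fail, but (M) holds for every feasible problem with a universal kernel.
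- Neither is finite, as for $\psi(r)=\exp(r^2)$. Then every element of $\mathcal H$ is the solution of some problem.

**Remark 3** Among power bounds on $\psi$, the quadratic one is the last that excludes walls.

Suppose $\psi(r)\le C(1+r^2)$. Convexity gives $|\psi'_\pm(r)|\le C'(1+|r|)$. If $\psi'_+$ is positive somewhere, then $\psi$ grows at least linearly at $+\infty$. Since $\psi'_+$ is nondecreasing, $\sigma_+$ is finite in any case. The same holds for $\sigma_-$.

For $p>2$, take $0<r_n\uparrow\infty$ and

$$\psi(r)=\sum_{n\ge1}2^{-n}r_n^{p-1}\max(|r|-r_n,0)\le|r|^p.$$

Then $\psi'_+(r_n)\ge2^{-n}r_n^{p-1}$ and $\psi(r_n)\le r_nr_{n-1}^{p-1}$. If $r_n$ grows fast enough, $\sigma_\pm=\infty$. So for every $p>2$, feasibility cannot replace the moment assumption in the theorems for losses of order $p$.

Some nondegeneracy assumption is needed in C. If $0$ minimizes every $V(y,\cdot)$, then (F) holds with $f_\lambda=0$ and $\alpha=0$, whatever the walls. The condition $\sigma_\pm>0$ says that at each value $w$ some label gives a positive slope and some label gives a negative one.

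## 4. Convex functions and kernels

### 4.1 Convex functions

The functions $V$ and $V'_\pm$ are jointly measurable. Convexity and nonnegativity give

$$V(y,v)\le V(y,u)+V(y,w)\qquad(u\le v\le w),\tag{4}$$

$$-\frac{V(y,w-\delta)}{\delta}\le a\le\frac{V(y,w+\delta)}{\delta}\qquad(a\in\partial V(y,w),\ \delta>0).\tag{5}$$

The function $\log(1+V(y,\cdot))$ is locally Lipschitz, and its derivative lies between $-\sigma_-$ and $\sigma_+$ almost everywhere. Hence, for $v\le w$,

$$\begin{aligned}\sigma_+\le C\text{ on }[v,w]&\ \Longrightarrow\ 1+V(y,w)\le e^{C(w-v)}(1+V(y,v)),\\ \sigma_-\le C\text{ on }[v,w]&\ \Longrightarrow\ 1+V(y,v)\le e^{C(w-v)}(1+V(y,w)).\end{aligned}\tag{6}$$

By Fatou's lemma, $I$ is lower semicontinuous on $\mathcal H$. For a feasible problem the functional in (1) is also proper and strongly convex, so $f_\lambda$ exists and is unique.

Replacing $V(y,w)$ by $V(y,-w)$ changes the signs of $f_\lambda$ and $\alpha$ and exchanges the roles of $+$ and $-$. We call this *reflection*.

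### 4.2 Kernels and measures

We have $\langle Km,g\rangle_{\mathcal H}=\int g\,dm$ and $\|Km\|_{\mathcal H}^2=\iint K\,dm\,dm$. The map $m\mapsto Km$ is continuous from the weak* topology to the weak topology. Writing $\|m\|$ for total variation, the sets

$$\mathcal M_n=\{Km:\|m\|\le n\}$$

are therefore weakly compact, and hence closed in $\mathcal H$.

By the Hahn–Banach theorem, $K$ is universal exactly when $m\mapsto Km$ is injective. In particular, the sum of a universal kernel and any kernel is universal. The Gaussian kernel $G(s,x)=e^{-|s-x|^2}$ is universal on every compact $X$ (Steinwart, 2001).

For $\alpha\in L^1(\rho)$ put $m_\alpha(A)=\int_{A\times Y}\alpha\,d\rho$.

**Proposition 4** *Let $K$ be universal. If (F) holds, then $\alpha\in L^1(\rho)$ and $-2\lambda f_\lambda=Km_\alpha$. Consequently (F) fails if $f_\lambda=Km$ and $m$ has an atom at a point of $\nu$-measure zero.*

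**Proof** The span of the sections $K_s$ is dense in $C(X)$, so it contains a function that is at least $1$ everywhere. Absolute convergence in (F) then forces $\alpha\in L^1(\rho)$. For the last claim, injectivity would give $-2\lambda m=m_\alpha$, whereas $m_\alpha\ll\nu$. ■

## 5. Informal discussion

Although the loss is finite, its expectation can impose hard constraints: every function of finite risk lies below $f_\lambda$ on $\Gamma_+(f_\lambda)$ and above it on $\Gamma_-(f_\lambda)$. The measures in (M) are the multipliers of these constraints. A constraint can be active only where $f_\lambda$ takes a value that is a wall. Lemmas 5–7 turn this observation into the positive statements.

For B we raise a minimizer near one point until it meets a constraint. We then build a kernel for which the new function is optimal, with a point mass as multiplier (Lemma 8).

For C we build discrete distributions. An example $(x,y)$ of weight $p$ acts on $f$ with a force $pV'(y,f(x))$, at a cost $p(1+V(y,f(x)))$ in mass and risk. Near a wall, large forces are cheap. At a single wall, examples accumulating at a point create a constraint there without giving that point any mass (Lemma 12). At a double wall, we place large opposite forces at nearby points. Their sum converges in $\mathcal H$, but its limit is not represented by a measure (Lemma 13).

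## 6. Proof

Inner products are those of $\mathcal H$.

### 6.1 The representation

**Lemma 5** *Part A of Theorem 1 holds.*

**Proof** For every coefficient $\alpha$ at $f\in D$ and every $g\in D$,

$$\alpha\,(g-f)\le V(g)-V(f)\in L^1(\rho).\tag{7}$$

Also $2\langle f,g-f\rangle\le\|g\|_{\mathcal H}^2-\|f\|_{\mathcal H}^2$. So (3) implies $f=f_\lambda$.

Conversely, let $f=f_\lambda$. The set $T=\{\theta\in L^2(\rho):0\le\theta\le1\}$ is convex and weakly compact. For $\theta\in T$ and $g\in D$ define

$$\alpha_\theta=(1-\theta)V'_-(y,f(x))+\theta V'_+(y,f(x)),$$

$$L_g(\theta)=\int\alpha_\theta\,(g-f)\,d\rho+2\lambda\langle f,g-f\rangle.$$

By (7), $L_g$ is well defined with values in $[-\infty,\infty)$ and is bounded above on $T$. The expression $L_g(\theta)$ preserves convex combinations with positive weights, both in $\theta$ and in $g$. Fatou's lemma, applied along almost everywhere convergent subsequences, shows that each set $\{L_g\ge c\}$ is norm closed. Being convex, it is weakly compact.

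We need a common point of the sets $\{L_g\ge0\}$, $g\in D$. The integrability in (3) then follows from (7). By compactness it suffices to treat finitely many $g$.

First take a single $g$, and let $\theta$ be the indicator of $\{g>f\}$. As $s\downarrow0$, the quotients $s^{-1}(V(f+s(g-f))-V(f))$ decrease to $\alpha_\theta(g-f)$. Optimality of $f$ and monotone convergence give $L_g(\theta)\ge0$.

Now take $g_1,\dots,g_n\in D$ and put

$$Q=\{u\in\mathbb R^n:\text{ some }\theta\in T\text{ has }u_i\le L_{g_i}(\theta)\text{ for all }i\}.$$

This set is convex, and it is closed by the weak compactness just shown. All coordinates of its points are bounded above by some $B\ge0$.

Let $c_i>0$ with $\sum c_i=1$. The single case, applied to $\sum c_ig_i\in D$, gives $\theta$ with $\sum c_iL_{g_i}(\theta)\ge0$. All terms of this sum are then finite. Hence $Q\ne\emptyset$, and by homogeneity

$$\sup_{u\in Q}c\cdot u\ge0\quad\text{whenever all }c_i>0.\tag{8}$$

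If $0\notin Q$, separation gives $c$ with $\sup_Qc\cdot u<0$. Since $Q$ is stable under decreasing coordinates, all $c_i\ge0$. Adding $\varepsilon>0$ to each $c_i$ raises the supremum by at most $\varepsilon nB$, which contradicts (8) for small $\varepsilon$. Thus $0\in Q$, as required. ■

**Lemma 6** *Let $f\in C(X)$ have finite risk. The sets $\Gamma_\pm=\Gamma_\pm(f)$ are closed and have the following properties.*

1. *If a compact set $A$ misses $\Gamma_\pm$, then $V(f\pm\delta)$ is integrable over $A\times Y$ for all small $\delta>0$.*
2. *Every $g\in C(X)$ of finite risk satisfies $g\le f$ on $\Gamma_+$ and $g\ge f$ on $\Gamma_-$.*
3. *$f(\Gamma_\pm)\subset W_\pm$.*

**Proof** By reflection we treat only $\Gamma_+$. Its complement is open by definition. By (4), integrability of $V(f+\delta)$ on a set persists when $\delta$ is decreased. Item 1 follows by taking a finite cover.

If $g(x)>f(x)$, then $f\le f+\delta\le g$ near $x$ for some $\delta>0$. There $V(f+\delta)\le V(f)+V(g)$, so $x\notin\Gamma_+$. This proves item 2.

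If $t=f(x)\notin W_+$, then $\sigma_+\le C$ on some interval $[t-2\delta,t+2\delta]$. By (6), $V(f+\delta)\le e^{C\delta}(1+V(f))$ wherever $|f-t|<\delta$. So $x\notin\Gamma_+$, proving item 3. ■

**Lemma 7** *If $f\in D$ satisfies (M) with $f$ in place of $f_\lambda$, then $f=f_\lambda$. Conversely, (M) holds for a feasible problem whenever some $h\in\mathcal H$ is strictly negative on $\Gamma_+(f_\lambda)$ and strictly positive on $\Gamma_-(f_\lambda)$.*

**Proof** If $f$ satisfies (M), the left side of the inequality in (3) equals $-\int(g-f)\,d(\mu_+-\mu_-)$. This is nonnegative by Lemma 6(2), so $f=f_\lambda$.

For the converse, let $f=f_\lambda$ and take $\alpha$ from Lemma 5. Call $g\in\mathcal H$ *inward* if $g<0$ on $\Gamma_+$ and $g>0$ on $\Gamma_-$. For such $g$, the compact set $\{g\ge0\}$ misses $\Gamma_+$ and $\{g\le0\}$ misses $\Gamma_-$. By Lemma 6(1) and (4), $f+sg\in D$ for small $s>0$. Hence

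$$\alpha g\in L^1(\rho),\qquad\int\alpha g\,d\rho+2\lambda\langle f,g\rangle\ge0.\tag{9}$$

Choose $\eta>0$ with $h\le-2\eta$ on $\Gamma_+$ and $h\ge2\eta$ on $\Gamma_-$. Since $h$ is inward, $\alpha$ is integrable where $|h|>\eta$. The compact set $\{|h|\le\eta\}$ misses both contact sets, so $\alpha$ is integrable there too, by Lemma 6(1) and (5). Thus $\alpha\in L^1(\rho)$.

Put $\xi=-2\lambda f-Km_\alpha$. If $g\le0$ on $\Gamma_+$ and $g\ge0$ on $\Gamma_-$, then $g+\varepsilon h$ is inward for every $\varepsilon>0$. So (9) gives $\langle\xi,g\rangle\le0$. These $g$ form the polar of the convex cone generated by

$$\{K_x:x\in\Gamma_+\}\cup\{-K_x:x\in\Gamma_-\}.$$

By the bipolar theorem, $\xi=\lim_nK(\mu_+^n-\mu_-^n)$ for finitely supported nonnegative measures $\mu^n_\pm$ on $\Gamma_\pm$. Their masses are bounded, because

$$2\eta(\|\mu^n_+\|+\|\mu^n_-\|)\le-\langle K(\mu_+^n-\mu_-^n),h\rangle.$$

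Passing to weak* limits along a subsequence gives $\xi=K\mu_+-K\mu_-$, which is (M). ■

### 6.2 Necessity for a fixed distribution

**Lemma 8** *Under the assumptions of B, if $\int V(y,w)\,d\rho=\infty$ for some $w$, then (F) fails for some universal kernel that makes the problem feasible.*

**Proof** Suppose that (F) holds for all such kernels. Let $I[g]<I[0]$ with $g$ continuous. The kernel $G(s,x)+g(s)g(x)$ is universal and its space contains $g$, so its problem is feasible.

Its solution $f_0$ is nonzero. This is clear if $I[0]=\infty$. Otherwise $I[sg]\le I[0]-s(I[0]-I[g])$ for $0<s<1$, while the penalty is $O(s^2)$. By Proposition 4 there is a coefficient $\alpha_0\in L^1(\rho)$ at $f_0$ with

$$\int\alpha_0f_0\,d\rho=-2\lambda\|f_0\|_{\mathcal H}^2<0.$$

*Step 1: reaching a constraint.* Let $R=|w|+\|f_0\|_\infty$. By (4), one of $I[f_0\pm R]$ is infinite, and by reflection we may assume $I[f_0+R]=\infty$. By compactness there is a point $x_*$ such that $V(f_0+R)$ is not integrable over $U\times Y$ for any neighbourhood $U$ of $x_*$. By (4), the numbers $s\ge0$ for which $V(f_0+s)$ is integrable near $x_*$ form an interval containing $0$. Let $b\le R$ be its supremum.

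We construct $f\in C(X)$ and a coefficient $\alpha$ at $f$ such that

$$f(x_*)=f_0(x_*)+b,\qquad I[f]<\infty,\qquad\alpha\in L^1(\rho),\qquad\int\alpha f\,d\rho<0.\tag{10}$$

If $b=0$, take $f_0$ and $\alpha_0$. Otherwise choose $0=s_0<s_1<\cdots$ tending to $b$. For $n\ge1$ the function

$$H_n=|\alpha_0|+V(f_0)+\Big(1+\frac1{s_{n+1}-s_n}\Big)V(f_0+s_{n+1})$$

is integrable near $x_*$. Fix $\eta>0$. Since $\nu(\{x_*\})=0$, there are radii $r_1>r_2>\cdots$ tending to $0$ such that

$$\int_{U_n\times Y}H_n\,d\rho\le\eta2^{-n},\qquad U_n=\{x\in X:|x-x_*|<r_n\}.$$

Let $\varphi$ be the continuous function of $r=|x-x_*|$ that vanishes for $r\ge r_1$, equals $s_{n-1}$ at $r_n$, is linear between consecutive radii, and equals $b$ at $r=0$. Put $f=f_0+\varphi$. Let $\alpha=V'_+(y,f(x))$ for $x\in U_1$, and $\alpha=\alpha_0$ elsewhere.

On $U_n\setminus U_{n+1}$ we have $0<\varphi\le s_n$. There (4), (5) and monotonicity of $\partial V$ give

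$$V(f)\le H_n,\qquad\alpha_0\le\alpha\le\frac{V(f_0+s_{n+1})}{s_{n+1}-s_n},$$

so that $|\alpha|\le H_n$. Summing over $n$ shows that $I[f]<\infty$, that $\alpha\in L^1(\rho)$, and that

$$\Big|\int\alpha f\,d\rho-\int\alpha_0f_0\,d\rho\Big|\le2\eta(\|f_0\|_\infty+b).$$

For small $\eta$ we obtain (10).

For each $\delta>0$ we have $f_0\le f_0+b+\delta/2\le f+\delta$ near $x_*$. By (4) and the definition of $b$, it follows that $x_*\in\Gamma_+(f)$.

*Step 2: the kernel.* Let $m=m_\alpha+\varepsilon\delta_{x_*}$, with $\varepsilon>0$ so small that $\beta=-\int f\,dm>0$. Take a dense sequence $(e_n)$ in the unit ball of $C(X)$ and put

$$\tilde e_n=e_n+\beta^{-1}\Big(\int e_n\,dm\Big)f.$$

These functions are uniformly bounded and satisfy $\int\tilde e_n\,dm=0$. Define

$$K(s,x)=\frac{2\lambda}\beta f(s)f(x)+\sum_{n\ge1}2^{-n}\tilde e_n(s)\tilde e_n(x).$$

If $Km'=0$, then $\iint K\,dm'\,dm'=0$, so $m'$ annihilates $f$ and all $\tilde e_n$. It then annihilates all $e_n$, and $m'=0$. So $K$ is universal.

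Moreover $Km=-2\lambda f$. Thus $f$ belongs to the space of $K$, has finite risk, and satisfies (M) with $\mu_+=\varepsilon\delta_{x_*}$ and $\mu_-=0$. By Lemma 7 it is the solution for $K$. Since $m(\{x_*\})=\varepsilon$, Proposition 4 shows that (F) fails, a contradiction. ■

### 6.3 Necessity for a fixed loss

Given $f\in\mathcal H$, a *weighted example* is a quadruple $(x,y,p,a)$ with $p>0$ and $a\in\partial V(y,f(x))$. Its *force* is $pa$ and its *cost* is $p(1+V(y,f(x)))$.

**Lemma 9** *Let $(x_n,y_n,p_n,a_n)_{n\ge1}$ be weighted examples for $f$ with finite total cost. Put*

$$P=\sum_np_n,\qquad\rho=\frac1P\sum_np_n\delta_{(x_n,y_n)},\qquad\lambda=\frac1{2P}.$$

*Suppose that a subsequence of the partial sums of $\sum p_na_nK_{x_n}$ converges to $-f-\xi$, where $\langle\xi,g-f\rangle\le0$ for all $g\in D$. Then the problem is feasible and $f=f_\lambda$.*

**Proof** Finite total cost gives $P<\infty$ and $f\in D$. For $g\in D$, sum the subgradient inequalities and pass to the limit along the subsequence. This yields

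$$P(I[g]-I[f])\ge\langle-f-\xi,g-f\rangle\ge-\langle f,g-f\rangle\ge\tfrac12\big(\|f\|_{\mathcal H}^2-\|g\|_{\mathcal H}^2\big).$$

Dividing by $P$ proves the claim. ■

**Lemma 10** *If $t\in W_+$, then $\sigma_+(w)\ge1/(w-t)$ for all $w>t$. If $t\in W_-$, then $\sigma_-(w)\ge1/(t-w)$ for all $w<t$.*

**Proof** Let $t\in W_+$. Choose $v_k\to t$ and $y_k$ with $V'_+(y_k,v_k)\ge k(1+V(y_k,v_k))$. For large $k$ we have $v_k<w$, and hence $b_k:=V'_+(y_k,w)\ge V'_+(y_k,v_k)$. Convexity gives $V(y_k,w)\le V(y_k,v_k)+b_k(w-v_k)$. Therefore

$$\frac{1+V(y_k,w)}{b_k}\le\frac1k+w-v_k\longrightarrow w-t.$$

The second statement follows by reflection. ■

Both counterexamples perturb the same starting configuration. We identify a segment $S\subset X$ affinely with $[0,1]$, and a prime denotes the derivative along $S$. A function $f$ *crosses $t$* if it is $C^1$ on $S$ and

$$f'>0\text{ on }S,\qquad f(0)<t<f(1).$$

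This property is stable under small perturbations in $C^1(S)$.

**Lemma 11** *Under the assumptions of C, let $t\in\mathbb R$. There are a smooth universal kernel $K$, a segment $S\subset X$, a finite sum $m_0=\sum_ic_i\delta_{z_i}$ with $c_i\ne0$ and $z_i\notin S$, and $\varepsilon_0>0$, with the following properties.*

1. *$f_0=-Km_0$ crosses $t$.*
2. *For every $f\in\mathcal H$ with $\|f-f_0\|_\infty\le\varepsilon_0$ and every $i$, there is a weighted example for $f$ at $z_i$ with force $c_i$.*

*If $\sigma_\pm>0$ everywhere, $K$ may be any prescribed smooth universal kernel.*

**Proof** Since the weight is free, item 2 only requires a subgradient at $f(z_i)$ with the sign of $c_i$.

Suppose first that $\sigma_\pm>0$ everywhere and that $K$ is given. Then item 2 is automatic. Fix a segment in $X$. By universality there are finite combinations $g_1,g_2$ of sections such that $g_1>0$ and $g_2$ has opposite signs at the ends of the segment. Then $(g_2/g_1)'\ne0$ on some open subinterval. Choose a point $u$ in this subinterval that is not a centre of any of the sections used. Since $g_1g_2'-g_2g_1'\ne0$ at $u$, some combination $f_0$ of $g_1,g_2$ has $f_0(u)=t$ and $f_0'(u)=1$. Take for $S$ a sufficiently short segment around $u$.

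In general there are $y_0$ and $w_1$ with $V(y_0,w_1)<V(y_0,0)$. Let $w_0$ be a small positive multiple of $w_1$. For $w$ near $w_0$ we have $V(y_0,w)>V(y_0,w_1)$, so every subgradient of $V(y_0,\cdot)$ at $w$ has the sign of $-w_0$.

Choose a segment $S\subset X$, a point $z_1\in X\setminus S$, and $\varphi\in C^1(\mathbb R^d)$ that crosses $t$ and satisfies $\varphi(z_1)=w_0$. For $\tau>0$ put

$$K(s,x)=\varphi(s)\varphi(x)+\tau G(s,x),\qquad m_0=-\frac{w_0}{w_0^2+\tau}\,\delta_{z_1}.$$

Then $f_0(z_1)=w_0$, which gives item 2. Also $f_0\to\varphi$ in $C^1(S)$ as $\tau\to0$, which gives item 1 for small $\tau$. ■

**Lemma 12** *Let $t\in W_+\setminus W_-$, and take the objects of Lemma 11. Then (F) fails for some feasible problem with kernel $K$.*

**Proof** Choose $\delta>0$ and $C\ge0$ with $\sigma_-\le C$ on $[t-\delta,t+\delta]$ and $f_0(0)<t-\delta$. Let $\gamma>0$ satisfy $f_0'\ge2\gamma$ on $S$. Let $\Lambda$ bound $|K|$ on $X\times X$ and the absolute values of its two partial derivatives on $S\times S$. Fix $\varepsilon>0$ with

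$$2\varepsilon\Lambda<\min\{\gamma,\ \varepsilon_0,\ t-\delta-f_0(0),\ f_0(1)-t\}.\tag{11}$$

*Step 1: labels and weights.* For $n\ge1$ put $w_n=t-\delta/n$. Since $t\in W_+$, for any $N_n>0$ there are $y_n$ and $v_n$ with

$$|v_n-t|\le\frac\delta{2n},\qquad V'_+(y_n,v_n)\ge N_n(1+V(y_n,v_n)).$$

Put $p_n=1/V'_+(y_n,v_n)$ and $a_n=V'_+(y_n,w_n)$. We have $\delta/(2n)\le v_n-w_n\le2\delta$. By (6), (5) and the bound on $\sigma_-$,

$$1+V(y_n,w_n)\le e^{2C\delta}(1+V(y_n,v_n)),$$

$$-C(1+V(y_n,w_n))\le a_n\le\frac{2n}\delta V(y_n,v_n).$$

Taking $N_n$ large enough, we obtain

$$p_n\big(1+V(y_n,w_n)+|a_n|\big)\le\frac{(1+C)e^{2C\delta}+2n/\delta}{N_n}\le\varepsilon2^{-n}.\tag{12}$$

The subgradient inequality at $v_n$ also gives

$$p_nV(y_n,w)\ge w-v_n\qquad(w\in\mathbb R).\tag{13}$$

*Step 2: locations.* Put $w_0=t$, $q_0=\varepsilon$, and $q_n=p_na_n$ for $n\ge1$. Then $\sum_{n\ge0}|q_n|\le2\varepsilon$. For a sequence $\mathbf u=(u_n)_{n\ge0}$ in $S$, let

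$$f_{\mathbf u}=f_0-\sum_{n\ge0}q_nK_{u_n}.$$

By (11), $\|f_{\mathbf u}-f_0\|_\infty\le\varepsilon_0$, $f_{\mathbf u}'\ge\gamma$ on $S$, and $f_{\mathbf u}(S)\supset[t-\delta,t]$. So we may define $\Phi(\mathbf u)_n$ as the unique point of $S$ at which $f_{\mathbf u}=w_n$.

On $S$ we have $|f_{\mathbf u}-f_{\tilde{\mathbf u}}|\le2\varepsilon\Lambda\|\mathbf u-\tilde{\mathbf u}\|_\infty$. Hence $\Phi$ is a contraction for the supremum metric, with constant $2\varepsilon\Lambda/\gamma<1$. Let $\mathbf u$ be its fixed point and let $f=f_{\mathbf u}$. Then $f(u_n)=w_n$ for all $n\ge0$. It follows that $u_n\to u_0$, and that $u_n\ne u_0$ for $n\ge1$.

*Step 3: optimality.* Take the finitely many examples from Lemma 11(2), followed by $(u_n,y_n,p_n,a_n)$ for $n\ge1$. Their total cost is finite by (12). The series in Lemma 9 converges to

$$Km_0+\sum_{n\ge1}q_nK_{u_n}=-f-\varepsilon K_{u_0}.$$

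Let $\rho$ be the corresponding distribution. If $g\in\mathcal H$ and $g(u_0)>t$, then (13) gives

$$\liminf_np_nV(y_n,g(u_n))\ge g(u_0)-t>0,$$

so $I[g]=\infty$. Thus $\langle K_{u_0},g-f\rangle\le0$ for all $g\in D$. Lemma 9, with $\xi=\varepsilon K_{u_0}$, gives $f=f_\lambda$.

The measure $m_0+\sum_{n\ge0}q_n\delta_{u_n}$ represents $-f$ and has mass $\varepsilon$ at $u_0$, while $\nu(\{u_0\})=0$. By Proposition 4, (F) fails. ■

**Lemma 13** *Let $t\in W_+\cap W_-$, and take the objects of Lemma 11. Then some feasible problem with kernel $K$ has a solution that is not of the form $Km$.*

**Proof** Let $B_0$ be a closed ball of $\mathcal H$ centred at $f_0$, with positive radius, on which $\|g-f_0\|_\infty\le\varepsilon_0$. We construct inductively points $u_n^\pm\in S$ and measures

$$m_n=m_{n-1}+q_n(\delta_{u_n^+}-\delta_{u_n^-}),\qquad q_n=n+\|m_{n-1}\|,$$

such that $f_n=-Km_n$ crosses $t$. We also construct closed balls $B_n\subset B_{n-1}$, centred at $f_n$ and with radii in $(0,2^{-n}]$, such that

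$$B_n\cap\mathcal M_n=\emptyset,\qquad0<\pm\big(g(u_n^\pm)-t\big)<\frac{2^{-n}}{q_n}\quad(g\in B_n).\tag{14}$$

Suppose that stage $n-1$ is complete. Choose $0<a<b<1$ with $f_{n-1}(a)<t<f_{n-1}(b)$. For $u\in[a,b]$ and small $h>0$ put

$$F_{u,h}=f_{n-1}-q_n(K_{u+h}-K_{u-h}).$$

The kernel and its first derivatives are uniformly continuous on $S\times S$. Hence $F_{u,h}\to f_{n-1}$ as $h\to0$, both in $\mathcal H$ and in $C^1(S)$, uniformly in $u$. We can therefore fix $h$ so small that:

- every $F_{u,h}$ crosses $t$ and lies in the interior of $B_{n-1}$;
- $h\max_SF_{u,h}'<2^{-n}/q_n$ for all $u\in[a,b]$;
- $F_{a,h}(a)<t<F_{b,h}(b)$.

The function $u\mapsto F_{u,h}(u)$ is continuous, so it equals $t$ at some $u\in(a,b)$. Put $u_n^\pm=u\pm h$, so that $f_n=F_{u,h}$. The strict inequalities in (14) hold for $g=f_n$ by the mean value theorem.

Also $\|m_n\|\ge2q_n-\|m_{n-1}\|>n$, so injectivity of $m\mapsto Km$ gives $f_n\notin\mathcal M_n$. Since $\mathcal M_n$ is closed and evaluations are continuous, any sufficiently small ball $B_n$ satisfies (14). This completes the induction.

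The functions $f_n$ converge to some $f\in\bigcap_nB_n$. This function belongs to no $\mathcal M_n$, so it is not of the form $Km$.

By Lemma 10 and (14), $\sigma_\pm(f(u_n^\pm))>2^nq_n$. By (2), there is therefore a weighted example for $f$ at $u_n^\pm$ with force $\pm q_n$ and cost less than $2^{-n}$. List these examples in pairs, after those from Lemma 11(2). The total cost is finite, and the partial sum after the $n$th pair is $Km_n=-f_n\to-f$. Lemma 9 with $\xi=0$ gives $f=f_\lambda$. ■

### 6.4 Proof of Theorem 1

Part A is Lemma 5.

For the "if" statements, let $\Gamma_\pm=\Gamma_\pm(f_\lambda)$. If every constant has finite risk, then by (4) so does every continuous function, and both contact sets are empty. If $V$ has no wall, they are empty by Lemma 6(3). In either case Lemma 7 applies with $h=0$, and (M) reduces to (F) with $\alpha\in L^1(\rho)$.

If $V$ has no double wall, Lemma 6 shows that $\Gamma_+$ and $\Gamma_-$ are disjoint compact sets. Some continuous function equals $-1$ on the first and $1$ on the second. When $K$ is universal, a uniform approximation of this function in $\mathcal H$ serves as $h$ in Lemma 7. So (M) holds.

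The necessity in B is Lemma 8.

For the necessity in C, suppose first that $V$ has a double wall. Lemma 13 gives a solution not of the form $Km$. Then (M) fails, and (F) fails by Proposition 4. If $V$ has a wall that is not double, we may assume by reflection that it lies in $W_+\setminus W_-$, and Lemma 12 applies. The last sentence of Lemma 11 gives the statement about a prescribed kernel.

For D, Lemma 10 gives $\sigma_\pm\equiv\infty$. So for any $f\in\mathcal H$, every nonzero force at every point is realized by weighted examples of arbitrarily small cost. Choose finite combinations of sections $g_k\to-f$. List the nonzero terms of $g_1,\ g_2-g_1,\ g_3-g_2,\dots$, inserting cancelling pairs $K_x,-K_x$ if needed to make the list infinite. Realize the $n$th term at cost at most $2^{-n}$, and apply Lemma 9 with $\xi=0$. ■

## 7. Comments

When the coefficient in A is integrable, (3) says that $f_\lambda$ is the projection of the right side of (F) onto the closure of $D$. The proof of A uses neither compactness nor continuity, so it applies to any reproducing kernel Hilbert space of measurable functions. In that generality, if $f_\lambda$ is an interior point of $D$, testing (3) with $f_\lambda\pm\varepsilon K_s$ gives (F).

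The necessity statements have a more specific scope. Part B does not classify distributions whose marginal has atoms. In C and D the counterexamples are countably supported, and $\lambda$ is determined by the construction. We make no claim of necessity for a prescribed kernel that is not both smooth and universal.
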